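# The Cube-Root Price of Exact Risk Control with Non-Monotone Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust-core conformal risk control tunes the stopping rule of a generator–verifier loop, and it remains valid under exchangeability when the loss is not monotone. We determine how efficient such a method can be. With $n$ calibration runs, every deterministic symmetric rule with this guarantee has worst-case probability $\Omega((n\varepsilon)^{-1/2})$ of falling short of the best parameter that is safe by a margin $\varepsilon$. Margin plus failure probability is therefore $\Omega(n^{-1/3})$, whereas monotone losses allow roughly $n^{-1/2}$. A robust core built from trimmed sums attains the cube-root rate on every fixed grid, and a second construction attains it up to logarithms on grids of any size $m$. The original greedy construction has worst-case failure probability one. An independent random seed removes the barrier: the optimal failure probability of a randomized robust core is $(1+o(1))\log m/(n\varepsilon)$.

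## 1 Introduction

A generator–verifier loop must decide when its proposals are good enough to return. A more permissive threshold ends the search sooner, but it also changes which proposals are returned, so the false discovery proportion can move in either direction. Classical conformal risk control (CRC) needs a monotone loss and does not cover this calibration problem (Angelopoulos et al., 2024).

Hegazy, Jordan and Dieuleveut (2026) address it with the *robust core*. A certificate assigns a safe set of parameters to each complete data set, and the core keeps the parameters that are certified whatever the unseen test loss may be. Like classical CRC, the resulting rule is deterministic, symmetric and exactly valid under exchangeability. Its efficiency is supported by simulations. This leaves open how well the best certificate performs, and whether a different method with the same guarantee could do better.

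We answer both questions. The optimal rate is $n^{-1/3}$, and suitable robust cores attain it.

**Contributions.** First, we prove a cube-root lower bound for all deterministic symmetric rules that are valid under exchangeability. For robust cores we strengthen it by a factor that grows with the grid. Second, we construct certificates that match the lower bound up to constants on fixed grids, and up to logarithms on all grids. Third, we find the optimal performance of randomized certificates, including the leading constant.

**Outline.** Section 2 defines the efficiency criterion, and Section 3 reviews earlier work. Section 4 gives the lower bounds and Section 5 the constructions. Section 6 realizes the hard instances for robust cores as generator–verifier loops. Longer proofs are in Appendix A.

## 2 Setting and Overview

Fix $\alpha\in(0,1/2]$ and integers $m,n\ge2$, and put $N=n+1$. The parameters are $0,1,\dots,m$, and larger ones are preferred. Parameter $0$ is a fallback with zero loss. A *profile* $\ell\in[0,1]^m$ lists one run's losses at the other parameters.

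We write $x$ for a tuple of $n$ profiles, $z$ for a tuple of $N$ profiles, and $S_\lambda$ for a tuple's total loss at $\lambda$. All maps are measurable. Constants $c,C>0$ may depend on $\alpha$ only.

**Valid rules.** A *rule* is a deterministic symmetric map $x\mapsto A(x)\in\{0,\dots,m\}$. It is *valid* if $\mathbb E[\ell_N(A(\ell_{1:n}))]\le\alpha$ for every exchangeable sequence $\ell_1,\dots,\ell_N$.

**Robust cores.** A *certificate* is a symmetric map $z\mapsto G(z)\subseteq\{1,\dots,m\}$ with
$$\sum_{i=1}^N\max_{\lambda\in G(z)}z_i(\lambda)\le N\alpha\qquad\text{for all }z,\tag{1}$$
where $\max\emptyset=0$. Its core is $\mathrm{Core}(x)=\bigcap_wG(x,w)$, with $w$ ranging over all profiles. The rule $x\mapsto\max\mathrm{Core}(x)$ is valid (Hegazy et al., 2026, Theorem 4).

A *randomized certificate* is a certificate $G_\xi$ chosen by a seed $\xi$ that is independent of the data. Conditioning on the seed gives the same risk guarantee.

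**Efficiency.** For a law $P$ on profiles, let $R_P(\lambda)=\mathbb E_P\,\ell(\lambda)$. For $0<\varepsilon\le\alpha$, define
$$\lambda_P(\varepsilon)=\max\{\lambda:R_P(\lambda)\le\alpha-\varepsilon\},\qquad \delta(\varepsilon)=\sup_PP^n\{A(X)<\lambda_P(\varepsilon)\}.$$
We call $\delta(\varepsilon)$ the *miss probability* of $A$. For a randomized certificate, the probability includes the seed. It is the smallest error for which the oracle inequality
$$\mathbb E\,u(A(X))\ge u(\lambda_P(\varepsilon))-\delta(\varepsilon)$$
holds for all $P$ and all nondecreasing utilities $u$ with values in $[0,1]$. We summarize the two errors by the *rate* $\rho=\inf_\varepsilon\{\varepsilon+\delta(\varepsilon)\}$.

The table gives our results, within the parameter ranges stated in the theorems. The notation $\tilde\Theta$ hides powers of $\log(mn)$.

| Method | Miss probability | Rate |
|---|---|---|
| Greedy robust core | $1$ | does not vanish |
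| Best valid rule or robust core, fixed $m$ | $\Theta((n\varepsilon)^{-1/2})$ | $\Theta(n^{-1/3})$ |
| Best valid rule or robust core, any $m$ | $\tilde\Theta((n\varepsilon)^{-1/2})$ | $\tilde\Theta(n^{-1/3})$ |
| Best randomized robust core | $(1+o(1))\log m/(n\varepsilon)$ | $O(\sqrt{\log(mn)/n})$ |

We use two standard consequences of Stirling's bounds, for $1\le i\le n$ and $0<i<n$ respectively:
$$\Pr\{\mathrm{Bin}(n,i/n)=i\}\ge\frac1{\sqrt{8i}},\qquad \sup_p\Pr\{\mathrm{Bin}(n,p)=i\}\le\frac1{\sqrt{\pi\min(i,n-i)}}.\tag{2}$$

## 3 Related Work

**Non-monotone risk control.** Angelopoulos (2026) and Prinster et al. (2026) bound the excess risk through algorithmic stability. For i.i.d. data on a grid, Angelopoulos (2026) and Aldirawi, Li and Guo (2026) obtain square-root excess-risk bounds. The latter show that lowering the level by $O(\sqrt{\log m/n})$ restores risk control. Their matching lower bound concerns the standard CRC selector, not all rules.

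By Hoeffding's inequality, that corrected selector has rate $O(\sqrt{\log(mn)/n})$, as does classical CRC on monotone losses. Our lower bound thus separates validity under exchangeability from validity under independence by a power of $n$. It starts from the leave-one-out characterization of validity stated by Bai and Ramdas (2026, Lemma 3.1).

**Replicability and influences.** Chase, Moran and Yehudayoff (2023) and Dixon et al. (2023) use fixed-point theorems to find distributions on which no output of an algorithm is likely. We use the same idea in Theorem 2. To turn it into a bound on the fallback probability, we show that the intersection defining the core supplies the hypothesis of global hypercontractivity (Keevash, Lifshitz, Long and Minzer, 2023).

**Private selection and derandomization.** Abstaining on unstable data resembles propose-test-release (Dwork and Lei, 2009). Our random thresholds adapt the sparse-vector technique (Dwork and Roth, 2014) and exponential shifts (Miller, Peng and Xu, 2013). The corresponding lower bound is a fingerprinting argument in the style of Steinke and Ullman (2017).

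Lemma 4 borrows domain reduction from private interior-point algorithms (Beimel, Nissim and Stemmer, 2013; Bun et al., 2015). Cohen et al. (2026) extract a seed from the sample for adaptive data analysis. Our seed must also be symmetric and must survive the addition of an arbitrary observation.

## 4 Lower Bounds on the Miss Probability

The greedy certificate of Hegazy et al. scans $m,m-1,\dots,1$ and adds each parameter that keeps (1) true. They compute its core by a tree search, for which they give an exponential worst-case bound. Its output has a closed form.

**Proposition 1 (The greedy core).** *Let $\lambda^\circ$ be the largest parameter with $S_{\lambda^\circ}(x)\le N\alpha$. The greedy rule returns $\lambda^\circ$ if $S_{\lambda^\circ}(x)\le N\alpha-1$, and returns $0$ otherwise. Its miss probability is $1$ for every $\varepsilon$.*

*Proof.* Parameters above $\lambda^\circ$ are never added, so assume $\lambda^\circ\ge1$. In the first case, $\lambda^\circ$ is added for every $w$. In the second, $w\equiv1$ excludes $\lambda^\circ$. The profile that is $0$ at $\lambda^\circ$ and $1$ elsewhere admits $\lambda^\circ$ and then blocks every other parameter. Hence the core is empty. The second case always occurs under the point mass at $(0,\dots,0,\alpha)$, where $m-1$ has zero risk. ∎

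### 4.1 All valid rules

Some abstention is unavoidable. Suppose a rule switches directly between two parameters when one observation changes. On a data set at the switch, each held-out run may be assigned the parameter that is worse for it. The two choices must then be separated by data sets on which the rule falls back.

**Theorem 1 (Cube-root barrier).** *For $0<\varepsilon\le\alpha^2/4$, every valid rule satisfies*
$$\delta(\varepsilon)\ge\left(8+32N\varepsilon/\alpha\right)^{-1/2}.$$

*Proof.* Put $b=2\varepsilon/\alpha\le\alpha/2$, and consider the profiles
$$f=(\alpha,\alpha-b,\dots,\alpha-b),\qquad g=(0,1,\dots,1).$$
Let $P_\mu$ give mass $\mu$ to $g$ and $1-\mu$ to $f$. Parameter $1$ has risk at most $\alpha-\varepsilon$ when $\mu\ge\varepsilon/\alpha$, and parameter $m$ does when $\mu\le\varepsilon/\alpha$. Returning $0$ is therefore a miss under every $P_\mu$.

Let $a_i$ be the output on $i$ copies of $g$ and $n-i$ copies of $f$. If $a_0\ne m$, then $P_0$ gives $\delta(\varepsilon)=1$, so assume $a_0=m$. Validity under a uniformly random ordering of $i$ copies of $g$ and $N-i$ copies of $f$ gives
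$$i\,g(a_{i-1})+(N-i)f(a_i)\le N\alpha,\qquad1\le i\le n.$$
Suppose $a_{i-1}\ge2$. Then $a_i=1$ is impossible, since $i+(N-i)\alpha>N\alpha$. Also, $a_i\ge2$ requires $i(1-\alpha+b)\le Nb$, and hence $i\le2Nb$.

As $\lfloor2Nb\rfloor+1\le n$, some $i$ with $1\le i\le2Nb+1$ has $a_i=0$. Take $\mu=i/n$ and apply (2). ∎

### 4.2 Robust cores on large grids

The next bound grows with the grid. It uses only three loss values, none depending on $\varepsilon$.

**Theorem 2 (Empty cores).** *Suppose $C/n\le\varepsilon\le\alpha/8$. For every certificate there is a law $P$ on $\{0,\alpha,1\}^m$ with $\lambda_P(\varepsilon)\ge1$ and*
$$P^n\{\mathrm{Core}(X)=\emptyset\}\ge c\sqrt{\frac{\log\min(m,n\varepsilon)}{n\varepsilon}}.$$
*This remains true if the intersection defining the core is restricted to $w\in\{0,\alpha,1\}^m$.*

In the hard instances, no two parameters can typically be certified together. A core that is rarely empty must then keep its output when many runs are resampled. A fixed-point argument supplies a law under which this much stability is impossible.

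## 5 Certificates That Attain the Bounds

Each certificate below tests the parameters separately. It returns the singleton containing the largest parameter that passes, or the empty set if none passes. Condition (1) holds whenever passing implies $S_\lambda(z)\le N\alpha$.

### 5.1 Trimmed sums on a fixed grid

Put $k=\lfloor n\varepsilon/4\rfloor$. Let $\tilde S_\lambda(z)$ be the sum of the losses at $\lambda$ after deleting the $k$ smallest and the $k$ largest. The *trimmed certificate* passes $\lambda$ when $\tilde S_\lambda(z)+2k\le N\alpha$.

**Theorem 3 (Trimmed certificate).** *If $n\varepsilon\ge4$, the trimmed certificate satisfies*
$$\delta(\varepsilon)\le\frac m{\sqrt{\pi k}}+e^{-n\varepsilon^2/2}.$$

*Proof.* Fix $\lambda$, sort its calibration losses as $x_{(1)}\le\dots\le x_{(n)}$, and put $\theta=N\alpha-2k$. For every $w$,
$$S^-:=\sum_{i=k}^{n-k}x_{(i)}\le\tilde S_\lambda(x,w)\le\sum_{i=k+1}^{n-k+1}x_{(i)}=:S^+.$$
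The test depends on $w$ only if $S^-\le\theta<S^+$. This has probability $\Pr\{S^-\le\theta\}-\Pr\{S^+\le\theta\}$.

By the quantile transform, that difference is at most the total variation distance between the uniform order statistics $(U_{(k)},\dots,U_{(n-k)})$ and $(U_{(k+1)},\dots,U_{(n-k+1)})$. The internal spacings of these vectors have the same law. Given the spacings, the first coordinate divided by the remaining length is $\mathrm{Beta}(k,k+1)$ or $\mathrm{Beta}(k+1,k)$, respectively. The two densities cross at $1/2$, so the distance is $\binom{2k}k4^{-k}\le(\pi k)^{-1/2}$.

Thus $G(X,\cdot)$ is constant except with probability $m/\sqrt{\pi k}$. For $\lambda^\star=\lambda_P(\varepsilon)\ge1$, Hoeffding's inequality gives
$$S_{\lambda^\star}(X)\le n(\alpha-\varepsilon/2)\tag{3}$$
except with probability $e^{-n\varepsilon^2/2}$. Since $S^+\le S_{\lambda^\star}(X)$, parameter $\lambda^\star$ passes on (3). ∎

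To compute this rule, find the largest $\lambda$ with $S^-\le\theta$. Return it if $S^+\le\theta$, and fall back otherwise. For fixed $m$, Theorems 1 and 3 match up to constants throughout $\sqrt{\log n/n}\le\varepsilon\le\alpha^2/4$.

### 5.2 Random thresholds

For $\Delta,M>0$, put $\eta=\log(1+M)/\Delta$. Draw $\xi_1,\dots,\xi_m$ independently on $[0,\Delta]$ with distribution function $q(u)=(e^{\eta u}-1)/M$. The certificate $G_\xi$ passes $\lambda$ when $S_\lambda(z)+\xi_\lambda\le N\alpha$.

**Lemma 1 (Stability of random thresholds).** *For every fixed $x$,*
$$\Pr_\xi\{G_\xi(x,\cdot)\text{ is not constant}\}\le(e^\eta-1)(1+m/M).$$

*Proof.* Put $u_\lambda=N\alpha-S_\lambda(x)$. Call $\lambda$ *secure* if $\xi_\lambda\le u_\lambda-1$, and let $\pi_\lambda$ be the probability that no larger parameter is secure. If the certificate is not constant, the largest $\lambda$ with $\xi_\lambda\le u_\lambda$ exists and is not secure.

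Extend $q$ to $\mathbb R$ as a distribution function. Then $\log(q+1/M)$ is $\eta$-Lipschitz, so the probability in question is at most
$$\sum_\lambda\pi_\lambda\{q(u_\lambda)-q(u_\lambda-1)\}\le(e^\eta-1)\sum_\lambda\pi_\lambda\{q(u_\lambda-1)+1/M\}.$$
Finally, $\sum_\lambda\pi_\lambda q(u_\lambda-1)$ is the probability that some parameter is secure, and so is at most one. ∎

Take $M=m$, $\Delta=n\varepsilon/2-1$ and $\varepsilon=\sqrt{\log(mn)/n}$. Lemma 1 and (3) then give $\rho=O(\sqrt{\log(mn)/n})$. A finer choice is asymptotically optimal.

**Theorem 4 (Randomized certificates).** *Suppose $m\to\infty$, $\varepsilon\to0$ and $n\varepsilon^2/\log(mn)\to\infty$. The infimum of the miss probability over randomized certificates is*
$$(1+o(1))\frac{\log m}{n\varepsilon}.$$

### 5.3 Deterministic certificates on large grids

To remove the factor $m$ in Theorem 3, we let the data choose the seed. The following fingerprint is usually unaffected by the test run. It either carries enough randomness to serve as a seed, or reveals almost the whole data set, in which case no seed is needed.

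**Lemma 2 (Stable fingerprint).** *Let $B\ge2$ and $L,h\ge1$ be integers, and suppose $k=4h^2$ satisfies $\sqrt{8n\log n}\le k\le n/5$. There is a symmetric map $\phi$ on $\{1,\dots,2^B-1\}^N$, whose values are divided into rich and poor ones, with these properties for every law $P$:*

1. *$P^n\{\phi(X,\cdot)\text{ is not constant}\}\le CL\log B/h$.*
2. *Each rich value has $P^N$-probability at most $e^{-L}$.*
3. *A poor value $\phi(z)$ determines a sub-multiset of $z$ of size at least $N-21Lk$.*

**Theorem 5 (Large grids).** *If $C\log^{3/2}(mn)/\sqrt n\le\varepsilon\le\alpha$, some deterministic certificate satisfies*
$$\delta(\varepsilon)\le C\,\frac{\log^{5/2}(mn)}{\sqrt{n\varepsilon}}.$$

**Corollary 1 (Optimal rate).** *For $n\ge C$, every valid rule has $\rho\ge cn^{-1/3}$. The infimum $\rho_{\rm core}$ of the rate over deterministic certificates satisfies*
$$c\left(\frac{\log\min(m,n)}n\right)^{1/3}\le\rho_{\rm core}\le C\left(\frac{\min\{m^2,\log^5(mn)\}}n\right)^{1/3}.$$

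*Proof.* Since $\delta$ is nonincreasing, $\rho\ge\min\{\varepsilon,\delta(\varepsilon)\}$ for every $\varepsilon$. Apply Theorems 1, 2, 3 and 5 with $\varepsilon$ equal to the corresponding cube root. The upper bound is trivial when its cube root exceeds $\alpha$. ∎

## 6 End-to-End Consequences for Stopping

In the pipeline of Hegazy et al., round $t\le T$ has an index-betting $e$-value $\widehat E_t$ and a weight $\gamma_t$, with $\sum_t\gamma_t=1$. At scale $s$, online $e$-BH finds the largest $q$ such that at least $q$ rounds so far satisfy $\widehat E_t\ge1/(\alpha s\gamma_tq)$, and accepts those rounds. The loss is the largest false discovery proportion up to the time when $\kappa$ proposals have been accepted.

**Proposition 2 (Realizing profiles).** *For every $m$ and $\kappa$, there are a schedule with horizon $T=m\kappa$ and a grid of $m$ scales with the following property. Every law on $\{0,1/\kappa,\dots,1\}^m$ is the profile law of a loop in which each of these scales returns exactly $\kappa$ proposals.*

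*Proof.* Use a constant verifier score. Any positive, order-invariant likelihood-ratio estimate then bets uniformly, so $\widehat E_t=1$.

Divide the rounds into $m$ consecutive blocks of length $\kappa$. Give each round of block $j$ weight $g_j\propto(m+1)^j$, and use the scales $s_j=1/(\alpha\kappa g_j)>1$. At scale $s_j$, a round of block $j'$ meets the threshold exactly when $q\ge\kappa(m+1)^{j-j'}$. For $j'<j$ this exceeds $T$.

Nothing is accepted before time $j\kappa$, when exactly block $j$ is accepted. The loss is the fraction of incorrect proposals in that block. The labels can be chosen to give these fractions any joint law. ∎

When $\alpha\kappa$ is an integer, Theorem 2 therefore applies to the full pipeline. This includes the setting $\alpha=0.1$, $\kappa=10$ used by Hegazy et al. For every certificate, some loop has a fixed scale that always returns $\kappa$ proposals at false discovery rate at most $\alpha-\varepsilon$. Yet the calibrated procedure returns nothing with at least the probability in Theorem 2. The verifier and schedule here are chosen for the worst case, and typical loops may be easier.

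## 7 Conclusions

Three features together force the cube-root rate: non-monotone losses, exact validity under exchangeability, and a deterministic symmetric rule. Dropping any one permits a square-root rate up to logarithms. When all three are present, robust cores with suitable certificates are optimal up to logarithms.

The exact logarithmic factor remains open, and the certificate of Theorem 5 is not explicit. The barrier also relies on fractional losses. For binary losses, Proposition 1, (2) and (3) give the greedy rule a miss probability of $O(m/\sqrt n)+e^{-n\varepsilon^2/2}$.

## References

- Aldirawi, Li and Guo (2026). Conformal risk control under non-monotone losses: theory and finite-sample guarantees. arXiv:2604.01502.
- Angelopoulos (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.
- Angelopoulos, Bates, Fisch, Lei and Schuster (2024). Conformal risk control. *ICLR*.
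- Bai and Ramdas (2026). A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821.
- Beimel, Nissim and Stemmer (2013). Private learning and sanitization: pure vs. approximate differential privacy. *RANDOM*.
- Bun, Nissim, Stemmer and Vadhan (2015). Differentially private release and learning of threshold functions. *FOCS*.
- Chase, Moran and Yehudayoff (2023). Replicability and stability in learning. arXiv:2304.03757.
- Cohen, Kaplan, Mansour, Sapir, Stemmer and Tsfadia (2026). Is randomness necessary for adaptive data analysis? arXiv:2607.07085.
- Dixon, Pavan, Vander Woude and Vinodchandran (2023). List and certificate complexities in replicable learning. *NeurIPS*.
- Dwork and Lei (2009). Differential privacy and robust statistics. *STOC*.
- Dwork and Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- Hegazy, Jordan and Dieuleveut (2026). Valid stopping in adaptive generator–verifier loops. arXiv:2610.06432.
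- Keevash, Lifshitz, Long and Minzer (2023). Forbidden intersections for codes. *J. London Math. Soc.* arXiv:2103.05050.
- Miller, Peng and Xu (2013). Parallel graph decompositions using random shifts. *SPAA*.
- Prinster, Fannjiang, Park, Cho, Liu, Saria and Stanton (2026). Conformal policy control. arXiv:2603.02196.
- Steinke and Ullman (2017). Tight lower bounds for differentially private selection. *FOCS*.

## A Deferred Proofs

### A.1 Theorem 2

On a finite product probability space, write $f=\sum_Uf_U$ for the Hoeffding decomposition. Let $\mathbb E_V$ average over the coordinates in $V$, and define
$$\nabla_Sf=\prod_{i\in S}(I-\mathbb E_i)f=\sum_{U\supseteq S}f_U,\qquad \mathsf Tf=\sum_U2^{-|U|}f_U.$$
We need the following form of the inequality of Keevash et al. (2023), and include a proof.

**Lemma 3 (Global hypercontractivity).** *For $g$ with values in a Hilbert space,*
$$\mathbb E\|\mathsf Tg\|^4\le\sum_S(3/16)^{|S|}\,\mathbb E\Big[\mathbb E\big(\|\nabla_Sg\|^2\mid Z_S\big)^2\Big].$$

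*Proof.* With one coordinate, write $g=a+Y$, where $\mathbb EY=0$. Expanding gives
$$\mathbb E\|a+Y/2\|^4\le\|a\|^4+\tfrac32\|a\|^2\,\mathbb E\|Y\|^2+\tfrac12\|a\|\,\mathbb E\|Y\|^3+\tfrac1{16}\mathbb E\|Y\|^4.$$
Since $\frac12\|a\|\|Y\|^3\le\frac12\|a\|^2\|Y\|^2+\frac18\|Y\|^4$, this is at most $(\mathbb E\|g\|^2)^2+\frac3{16}\mathbb E\|Y\|^4$.

With $N$ coordinates, let $\mathsf T'$ act on the first $N-1$. The one-coordinate case gives
$$\mathbb E\|\mathsf Tg\|^4\le\mathbb E\big[(\mathbb E_N\|\mathsf T'g\|^2)^2\big]+\tfrac3{16}\mathbb E\|\mathsf T'\nabla_Ng\|^4.$$
Apply induction to the first term, viewing $g$ as taking values in the $L^2$ space of the last coordinate. Apply it to the second term with that coordinate fixed. These give the summands with $N\notin S$ and $N\in S$, respectively. ∎

*Proof of Theorem 2.* Put $r=n\varepsilon$, which is large by hypothesis. We may assume $2\le m\le r^{1/4}$. Indeed, extra parameters can be given constant loss one, so that they are never certified. This changes the logarithm in the bound by at most a constant factor.

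Let $\Omega=\{0,1\}^m\cup\{\alpha\mathbf1\}$. We intersect only over $w\in\Omega$, which can only enlarge the core.

**Step 1: the laws.** Put $\mu=8\varepsilon/\alpha$. For $v$ in the probability simplex of $\mathbb R^m$, define $P_v$ as follows. With probability $1-\mu$, the profile is $\alpha\mathbf1$. Otherwise its coordinates are independent Bernoulli variables with means
$$p_\lambda=1-(1-3\alpha/4)\,v_\lambda/\|v\|_\infty.$$
The smallest risk among $1,\dots,m$ is $\alpha-2\varepsilon$. For distinct $\lambda,\lambda'$,
$$\mathbb E\max\{\ell(\lambda),\ell(\lambda')\}\ge\alpha+\mu\big(\alpha/2-9\alpha^2/16\big)\ge\alpha+7\varepsilon/4.$$

Let $\mathcal Q$ consist of all laws on $\Omega$ within total variation distance $\varepsilon$ of some $P_v$. Every $Q\in\mathcal Q$ has $\lambda_Q(\varepsilon)\ge1$. Under $Q$, each pairwise maximum has mean at least $\alpha+3\varepsilon/4$ and variance at most $\mu+\varepsilon$.

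By Bernstein's inequality, except with probability $m^2e^{-cr}$, every pairwise maximum has calibration sum greater than $N\alpha$. In that case (1) forces $|G(X,w)|\le1$ for all $w$.

Define $\Phi(z)\in\mathbb R^m$ to be the basis vector $e_\lambda$ if $G(z)=\{\lambda\}$, and $0$ if $G(z)$ is not a singleton. Let $F$ be the symmetric set of $x$ for which $\Phi(x,\cdot)$ is not identically equal to one basis vector. Then
$$Q^n(F)\le Q^n\{\mathrm{Core}(X)=\emptyset\}+m^2e^{-cr}.$$
It suffices to prove that $\beta:=\sup_{Q\in\mathcal Q}Q^n(F)$ is at least $c\sqrt{\log m/r}$.

**Step 2: a law with no likely output.** The functions $b_\lambda(v)=P_v^N\{\Phi=e_\lambda\}$ are continuous. If $v_\lambda=0$, then $\lambda$ can be certified only when all profiles equal $\alpha\mathbf1$. Hence $b_\lambda(v)\le(1-\mu)^N\le e^{-r}$ in that case.

Consider the closed sets
$$K_\lambda=\{v:b_\lambda(v)\ge\max_{\lambda'}b_{\lambda'}(v)-e^{-r}\}.$$
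Every $v$ lies in some $K_\lambda$ with $v_\lambda>0$. The Knaster–Kuratowski–Mazurkiewicz lemma states that closed sets with this property have a common point. Fix such a point $v$ and work under $P=P_v$. Since $\sum_\lambda b_\lambda\le1$,
$$\gamma:=\max_\lambda b_\lambda+\beta\le1/m+e^{-r}+\beta.$$

**Step 3: fixing a few runs.** For $j\le r$ and $y\in\Omega^j$, we claim that
$$P^{n-j}\{x':(y,x')\in F\}\le4^j\beta.\tag{4}$$
Mix $P$, with weight $1-j/n$, and the point masses at $y_1,\dots,y_j$, each with weight $1/n$. This mixture belongs to $\mathcal Q$. In $n$ draws, each of the $j$ point-mass components is used exactly once with probability
$$\frac{n!}{(n-j)!\,n^j}(1-j/n)^{n-j}\ge(1-j/n)^n\ge4^{-j}.$$
Symmetry of $F$ now gives (4).

**Step 4: low degrees.** Fix an integer $0\le d\le r$. Let $f$ be one coordinate of $\Phi$, let $b=\mathbb Ef$, and put $g=\sum_{|U|\le d}f_U$.

We have $|\nabla_if(z)|\le\mathbb 1_F(z_{-i})$. For $i\in S$, the function $\nabla_Sf$ is a signed sum of the $2^{|S|-1}$ functions $\mathbb E_V\nabla_if$ with $V\subseteq S\setminus\{i\}$. For $1\le|S|\le d$, Jensen's inequality and (4) give
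$$\mathbb E[(\nabla_Sg)^2\mid Z_S]\le\mathbb E[(\nabla_Sf)^2\mid Z_S]\le16^{|S|}\beta.$$
The first inequality holds because the $f_U$ with $U\supseteq S$ remain orthogonal given $Z_S$. By Lemma 3,
$$\mathbb E(\mathsf Tg)^4\le b^2+\beta\sum_S3^{|S|}\,\mathbb E(\nabla_Sg)^2\le b^2+4^d\beta b\le4^db\gamma.$$
Since $f$ is an indicator, Hölder's inequality yields
$$\mathbb Eg^2\le2^d\,\mathbb E[f\,\mathsf Tg]\le2^db^{3/4}(4^db\gamma)^{1/4}=b\,(64^d\gamma)^{1/4}.$$
Summing over the coordinates of $\Phi$ gives
$$\sum_{|U|\le d}\mathbb E\|\Phi_U\|^2\le(64^d\gamma)^{1/4}.\tag{5}$$

**Step 5: high degrees.** Define
$$\Phi^{(t)}=\mathbb E[\Phi\mid Z_{\le t}],\qquad V_t=\mathbb E\big[\|\Phi^{(t)}-\Phi^{(t-1)}\|^2\mid Z_{<t}\big],\qquad\beta_t=\Pr\{Z_{-t}\in F\mid Z_{<t}\}.$$
Replacing $Z_t$ by $\alpha\mathbf1$ moves $\Phi^{(t)}$ by at most $\sqrt2\beta_t$, and $Z_t\ne\alpha\mathbf1$ has probability $\mu$. Hence $V_t\le2\mu\beta_t^2$.

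Given $Z_{<t}$, the centered projections of $\Phi$ on the $N-t+1$ remaining coordinates are orthogonal. By symmetry each has squared norm $V_t$, so also $V_t\le1/(N-t+1)$.

Take the geometric mean of these two bounds, use $\mathbb E\beta_t\le\beta$, and sum over the last $s$ indices:
$$\sum_{U\not\subseteq\{1,\dots,N-s\}}\mathbb E\|\Phi_U\|^2=\sum_{t>N-s}\mathbb EV_t\le2\beta\sqrt{2\mu s}.$$
Choose $s=\lceil N/(d+1)\rceil\le2N/(d+1)$. The quantity $\mathbb E\|\Phi_U\|^2$ depends only on $|U|$. Among the sets of any size greater than $d$, a fraction at most $(1-s/N)^{d+1}\le1/e$ lies inside $\{1,\dots,N-s\}$. Therefore
$$\sum_{|U|>d}\mathbb E\|\Phi_U\|^2\le7\beta\sqrt{\mu N/(d+1)}.\tag{6}$$

**Step 6: conclusion.** If $\beta\ge1/(20m)$, we are done because $m\le r^{1/4}$. Otherwise $\gamma\le1.1/m$ for large $r$. Take $d=\lfloor\log_{64}(m/2)\rfloor$. The right side of (5) is then at most $0.55^{1/4}<0.87$, while $\mathbb E\|\Phi\|^2\ge1-\beta>0.97$.

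The right side of (6) must therefore exceed $0.1$. Since $d+1\ge c\log m$ and $\mu N\le16r/\alpha$, the required bound on $\beta$ follows. ∎

### A.2 Theorem 4

Fix $\tau\in(0,1/4)$. We let $\tau\downarrow0$ at the end.

**Upper bound.** Use $M=m\log m$ and $\Delta=(1-\tau)n\varepsilon-1$. Except with probability $e^{-2n\tau^2\varepsilon^2}=o(1/n)$, a nonzero $\lambda_P(\varepsilon)$ passes for every $w$. Lemma 1 gives
$$\delta(\varepsilon)\le\frac{(1+o(1))\log m}{(1-\tau)n\varepsilon}.$$

**Lower bound.** We may assume $\delta=\delta(\varepsilon)\to0$. Put $a=\alpha-3\varepsilon$. Under $P_\theta$, the profile is $\mathbf1$ with probability $a$. Otherwise it is a vector $W$ of independent Bernoulli variables with means $p_\lambda=(2\varepsilon+\theta_\lambda)/(1-a)$. Thus $R_{P_\theta}(\lambda)=\alpha-\varepsilon+\theta_\lambda$.

Set $\theta_1=0$, so that falling back is always a miss. Draw $\theta_2,\dots,\theta_m$ independently on $[-\tau\varepsilon,(1+\tau)\varepsilon]$ with density proportional to $e^{\omega\theta}$, where
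$$\omega=\frac{(1-\tau)\log m}{(1+\tau)\varepsilon}.$$

Eventually every pairwise maximum has mean at least $\alpha+\varepsilon/4$. Define $F$ as in Step 1 of A.1, for the realized seed and with $w\in\{0,1\}^m$. The argument there, with Hoeffding's inequality, gives $\Pr\{X\in F\}\le\delta+o(1/n)$ uniformly in $\theta$.

Let $b_\lambda(\theta)=\Pr\{G(Z)=\{\lambda\}\}$. For $\lambda\ge2$, the prior probability that $\theta_\lambda\le0$ is at least $(1-o(1))m^{\tau-1}$. With prior probability tending to one, we therefore have $\lambda_{P_\theta}(\varepsilon)\ge2$. It follows that $\mathbb E_\theta\sum_{\lambda\ge2}b_\lambda\to1$.

At the upper endpoint for $\theta_\lambda$, the prior density is eventually at most $2\omega$. There, (1) gives $b_\lambda\le e^{-2N\tau^2\varepsilon^2}=o(1/m)$. Integration by parts yields
$$\mathbb E_\theta\sum_{\lambda\ge2}\Big(-\frac{\partial b_\lambda}{\partial\theta_\lambda}\Big)\ge(1-o(1))\,\omega.\tag{7}$$

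Take $W$ independent of $X$ and the seed. Let $W^0,W^1$ be $W$ with coordinate $\lambda$ set to $0,1$. Differentiating the product measure and using symmetry,
$$-\frac{\partial b_\lambda}{\partial\theta_\lambda}=N\,\mathbb E\big[\mathbb 1\{G(X,W^0)=\{\lambda\}\}-\mathbb 1\{G(X,W^1)=\{\lambda\}\}\big]\le\frac{N\Pr\{X\in F,\ G(X,W)=\{\lambda\}\}}{1-p_\lambda}.$$
The events on the right are disjoint as $\lambda$ varies, and $p_\lambda=O(\varepsilon)$. So the left side of (7) is at most $(1+o(1))N\delta+o(1)$. This gives $\delta\ge(1-o(1))\omega/n$. ∎

### A.3 Lemma 2

We first construct an interior point that depends on its inputs through few comparisons.

**Lemma 4 (Landmarks).** *There is an integer-valued map $t(y_1,y_2,y_3,y_4)\in[y_1,y_4]$ on nondecreasing quadruples from $\{1,\dots,2^B-1\}$ with the following property. For any integers $q_1\le q_2\le q_3$, there is a set $D$ of $O(\log B)$ integers such that, on the region*
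$$y_1\le q_1\le y_2\le q_2\le y_3\le q_3\le y_4,$$
*the value $t$ lies in $D$ and is determined by the signs of $y_a-u$ for $a\le4$ and $u\in D$.*

*Proof.* A finite interval $I$ of positive integers has a unique element $\langle I\rangle$ of largest 2-adic valuation. Call that valuation $\nu(I)$. Put
$$\nu_-=\nu([y_2,y_3]),\qquad\nu_+=\nu([y_1,y_4]),\qquad s=\langle[\nu_-+1,\nu_++1]\rangle-1.$$
Let $t^-$ be the largest multiple of $2^s$ not exceeding $y_3$. Set $t=t^-$ if $t^-\ge y_1$, and $t=t^-+2^s$ otherwise. Since $s\le\nu_+$, we have $t\in[y_1,y_4]$.

On the stated region, $[\nu_-+1,\nu_++1]\subseteq[1,B]$ contains the fixed integer $\nu([q_1,q_3])+1$. Hence $s+1$ is obtained by rounding that integer up or down to a multiple of $2^i$, for some $i\le\log_2B$. So $s$ lies in a fixed set $\Sigma$ of $O(\log B)$ nonnegative integers.

For each $\sigma\in\Sigma$, put in $D$ the multiples of $2^\sigma$ within distance $2^{\sigma+1}$ of $q_2$. Both $[y_2,y_3]$ and $[y_1,y_4]$ contain $q_2$. Comparisons with $D$ therefore decide which $\sigma\in\Sigma$ satisfy $\nu_-\le\sigma\le\nu_+$, and this determines $s$.

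Since $\nu_-\le s$, the interval $[y_2,y_3]$ contains at most one multiple of $2^s$. Thus $|t^--q_2|<2^s$. Both $t^-$ and $t^-+2^s$ belong to $D$, and the same comparisons determine $t$. ∎

*Proof of Lemma 2.* Put $J=\lfloor(N-k)/(4k)\rfloor$ and $r_{j,a}=(4j-4+a)k$. For $1\le j\le J$, apply Lemma 4 to four order statistics:
$$t_j=t\big(z_{(r_{j,1})},\dots,z_{(r_{j,4})}\big).$$
This sequence is nondecreasing. Call $j<J$ a *jump* if $t_j<t_{j+1}$. At a jump, the count $c_j=\#\{i:z_i\le t_j\}$ satisfies
$$k\le r_{j,1}\le c_j<r_{j+1,4}\le N-k.\tag{8}$$
The fingerprint records $t_1$ and the triples $(j,t_{j+1},\lfloor c_j/h\rfloor)$ for the first $2L$ jumps, or for all jumps if there are fewer. It is *rich* if it records $2L$ jumps, and *poor* otherwise.

**Property 3.** A poor fingerprint determines every $t_j$. If $1<j<J$ and neither $j-1$ nor $j$ is a jump, all order statistics with ranks in $(4(j-1)k,4jk]$ equal $t_j$. At most $4L$ values of $j$ fail this condition, and fewer than $5k$ ranks exceed $4Jk$. At most $16Lk+5k\le21Lk$ observations remain undetermined.

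**Property 2.** Fix a rich value and take every other recorded jump. This fixes $L$ increasing cut points. If $\phi(Z)$ takes the given value, the cumulative count at each cut lies in a prescribed set of $h$ integers. By (8), each count exceeds its predecessor (initially zero) by at least $k$, and leaves at least $k$ observations.

Given the earlier counts, the next increment is binomial. By (2), it meets these requirements with probability at most $h/\sqrt{\pi k}<1/e$. Multiplying gives $e^{-L}$.

**Property 1.** Let $H(u)=\#\{i\le n:X_i\le u\}$ and $q(r)=\min\{u:\mathbb EH(u)\ge r\}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_u|H(u)-\mathbb EH(u)|\le k/4$, except with probability $2e^{-k^2/(8n)}\le2/n$.

Work on this event. For every completion $z=(X,w)$ and every rank $k\le r\le N-k$,
$$q(r-k/2)\le z_{(r)}\le q(r+k/2).$$
Lemma 4, with $q_a=q(r_{j,a}+k/2)$, gives a set $D_j$ that depends only on $P$. Moreover $Q_{j-1}\le t_j\le Q_j$, where $Q_j=q(4jk+k/2)$.

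Call $j$ *active* if $Q_{j-1}<Q_j$. For inactive $j$, the value $t_j=Q_j$ is fixed. Let $\mathcal A$ contain the first $4L+2$ active indices, or all of them if there are fewer.

An active index with $1<j<J$ forces a jump at $j-1$ or $j$, because $t_{j-1}\le Q_{j-1}<Q_j\le t_{j+1}$. If $|\mathcal A|=4L+2$, at least $2L$ jumps therefore occur before $\max\mathcal A$. Whatever the size of $\mathcal A$, the values $(t_j)_{j\in\mathcal A}$ determine the whole fingerprint apart from its rounded counts.

At a recorded jump, $j$ or $j+1$ belongs to $\mathcal A$. Its cut $t_j$ therefore lies in the deterministic set
$$D=\bigcup_{j\in\mathcal A}\big(D_j\cup\{Q_{j-1}\}\big),\qquad|D|=O(L\log B).$$

Call $u\in D\cup(D-1)$ *critical* if $H(u)+1$ is a multiple of $h$ in $[k,N-k]$. Suppose no $u$ is critical. All ranks $r_{j,a}$ are such multiples, so the comparisons in Lemma 4 do not depend on $w$ for $j\in\mathcal A$. By (8), neither do the rounded counts. Thus $\phi(X,\cdot)$ is constant.

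Finally, $H(u)$ is binomial. By (2), its point masses on $[k-1,n-k]$ are at most $1/h$. By unimodality, a residue class modulo $h$ has mass at most $3/h$ on this range. Indeed, apart from at most two terms, each of its masses is bounded by the average over an adjacent block of $h$ points toward the mode, and these blocks are disjoint. A union bound over $u$ proves Property 1. ∎

### A.4 Theorem 5

Round every loss up to a multiple of $1/N$. This raises each sum by at most one. Label the rounded profiles by positive integers below $2^B$, and set
$$B=\lceil m\log_2(N+1)\rceil+1,\qquad L=\lceil\log(Bn^5)\rceil,\qquad h=\Big\lfloor\sqrt{n\varepsilon/(200L)}\Big\rfloor.$$
Then $\log B\le L=O(\log(mn))$. With $C$ large enough, the hypothesis ensures that $h\ge1$ and that $k=4h^2$ satisfies the conditions of Lemma 2. Also $21Lk\le0.42n\varepsilon$ and $n\varepsilon\ge200L$.

**The certificate.** Compute $\phi$ from the rounded profiles.

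- If $\phi$ is poor, bound each sum from above by using the determined profiles and charging loss one for every other profile. Pass $\lambda$ if this bound is at most $N\alpha$.
- If $\phi$ is a rich value $\sigma$, apply $G_{\xi(\sigma)}$ to the rounded profiles, with $M=m$ and $\Delta=n\varepsilon/4$. Here $\xi(\cdot)$ is a fixed table of seeds, chosen below.

Both cases satisfy (1). On (3), parameter $\lambda^\star$ passes for every $w$, since its test statistic is at most $n(\alpha-\varepsilon/2)+2+0.42n\varepsilon\le N\alpha$.

Let $\mathcal B$ be the set of rounded calibration tuples $x$ for which $\phi(x,\cdot)$ is a constant rich value $\sigma$, but $G_{\xi(\sigma)}(x,\cdot)$ is not constant. A miss requires that (3) fails, that $\phi(X,\cdot)$ is not constant, or that $X\in\mathcal B$.

**Choosing the table.** Draw its entries independently, and fix a law $P$ on rounded profiles. Put $a_\sigma=P^n\{\phi(X,\cdot)\equiv\sigma\}$. By Lemma 2, $a_\sigma\le e^{-L}$ for rich $\sigma$, so the sum of $a_\sigma^2$ over rich values is at most $e^{-L}$.

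The quantity $P^n(\mathcal B)$ is a sum of independent contributions, one for each rich $\sigma$, lying in $[0,a_\sigma]$. By Lemma 1, its mean is at most $\delta_0=C\log m/(n\varepsilon)$. Hoeffding's inequality gives
$$\Pr_\xi\{P^n(\mathcal B)>\delta_0+1/n\}\le\exp(-2e^L/n^2)\le e^{-2Bn^3}.$$
There are at most $2^{Bn^3}$ empirical laws of $n^3$ rounded profiles. Some table therefore satisfies $P^n(\mathcal B)\le\delta_0+1/n$ for all of them. Fix this table.

For an arbitrary $P$, draw $n^3$ profiles from $P$, and then draw $n$ of those uniformly with replacement. With probability at least $1-1/n$, no index repeats. Conditional on this, the sample has law $P^n$. Hence $P^n(\mathcal B)\le\delta_0+2/n$ for every $P$.

Combining the three sources of a miss gives
$$\delta(\varepsilon)\le e^{-n\varepsilon^2/2}+\frac{CL\log B}h+\delta_0+\frac2n\le C\,\frac{\log^{5/2}(mn)}{\sqrt{n\varepsilon}}.\qquad∎$$
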